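# ABSOLUTE STABILITY OF ITÔ EQUATIONS IS DECIDABLE FOR ONE UNKNOWN SCALAR LINK AND UNDECIDABLE FOR TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $n$-dimensional Itô equation
$$dx=\Big[Ax+\sum_{j=1}^mA_j\,\Delta_jx\Big]dt+Cx\,dw .$$
The $\Delta_j$ are unknown scalar links. They are deterministic, causal, linear and time-invariant, have gain less than one, and act on every coordinate of $x$. The equation is absolutely stable if it is stable in the mean square for all such links. For $C=0$ this is equivalent to a frequency inequality. For $m=1$ and any $C$ we show that it suffices to test multiples of all-pass links of order at most $n\operatorname{rank}A_1$, which gives an exact algebraic criterion. For $m=2$ we show that no algorithm decides absolute stability from rational data, even in one fixed dimension. The same dichotomy holds for bounds on the worst-case $H_2$ norm when unknown real parameters are also present. The negative results concern exact tests, not approximation.

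---

Let $w(t)$ be a standard scalar Wiener process on a probability space $(\Omega,\mathcal F,\mathbf P)$. We study the system
$$dx(t)=\Big[Ax(t)+\sum_{j=1}^mA_ju_j(t)\Big]dt+Cx(t)\,dw(t),\qquad x(0)=a,\tag{1}$$
$$u_j=\Delta_jx .\tag{2}$$
Here $t\ge0$, $a\in\mathbf R^n$, and $A,A_j,C$ are real $n\times n$ matrices.

Let $\mathcal B$ be the set of functions that are holomorphic for $\operatorname{Re}s>0$, real for $s>0$, and bounded by one in modulus. A *link* $\Delta\in\mathcal B$ multiplies the Laplace transform of each coordinate of its input by $\Delta(s)$. In the language of robust control it is a repeated scalar block. We call it *admissible* if $\sup|\Delta|<1$, and *lossless* if $|\Delta(i\lambda)|=1$ for almost all real $\lambda$. The *order* of a rational link is its degree.

Put
$$g(s)=(sI-A)^{-1},\qquad g_\Delta(s)=\Big(sI-A-\sum_j\Delta_j(s)A_j\Big)^{-1}.$$
For large $\operatorname{Re}s$, the function $g_\Delta$ is the Laplace transform of a continuous matrix function $\Gamma(t)$. The solution of (1), (2) is understood as the solution of
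$$x(t)=\Gamma(t)a+\int_0^t\Gamma(t-\tau)Cx(\tau)\,dw(\tau).$$
The system is *stable* if $\int_0^\infty\mathbf E|x(t)|^2dt<\infty$ for every $a$. It is *absolutely stable* if it is stable for all admissible links, that is, if its stability radius is at least one.

For $C=0$, absolute stability means that $A+\sum\delta_jA_j$ is Hurwitz for all complex $|\delta_j|<1$. This is the frequency inequality for the structured singular value of Doyle (1982). Computing that value is NP-hard (Toker and Özbay (1998)), but the condition is decidable for every $m$.

For a fully known system with noise, exact criteria go back to Levit and Yakubovich (1972). Dokuchaev (1984) showed that, for deterministic controls, the noise only changes the weight in a frequency inequality. Since the links (2) are deterministic too, one may hope for an exact criterion of the same kind. The stochastic $H^\infty$ theory of Hinrichsen and Pritchard (1998) gives sufficient conditions. For additive noise the corresponding question is the robust $H_2$ problem, where Feron (1997) and Paganini (1999) give upper bounds.

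We prove that an exact algebraic criterion exists for $m=1$, and that no algorithmic criterion exists for $m=2$.

Lossless perturbations were used in worst-case $H_2$ analysis by Steinbuch and Bosgra (1991). Our negative results rest on the theorem of Matiyasevich (1993). Defining integers by a periodic function is an idea of Richardson (1968), and a reduction to polynomial inequalities between integrals appears, for graphs, in Hatami and Norine (2011). In control theory, Blondel and Tsitsiklis (2000) proved undecidability for arbitrarily switched systems. Blondel and Gevers (1993) used omitted values of analytic functions to exclude rational criteria for simultaneous stabilization.

We write $\langle X,X'\rangle=\frac1{2\pi}\int X(i\lambda)\overline{X'(i\lambda)}\,d\lambda$ and $\|X\|$ for the inner product and norm in the Hardy space $H^2$ of the right half-plane. If $g_\Delta\in H^2$ and $\Theta=\Theta^\top$, let
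$$D_\Delta(\Theta)=\frac1{2\pi}\int_{-\infty}^\infty g_\Delta(i\lambda)^*\Theta g_\Delta(i\lambda)\,d\lambda,\qquad T_\Delta(\Theta)=C^\top D_\Delta(\Theta)C .\tag{3}$$
For $\Delta=0$, this $T_\Delta$ is the operator $T$ of Dokuchaev (1984). The next statement is essentially known; compare Filo and Bamieh (2018).

**LEMMA 1.** *For given links, the system is stable if and only if $g_\Delta\in H^2$ and $T_\Delta^p(I)\to0$ as $p\to\infty$.*

PROOF. By the Itô isometry,
$$\mathbf E\,x(t)^\top\Theta x(t)=a^\top\Gamma(t)^\top\Theta\Gamma(t)a+\int_0^t\mathbf E\,x(\tau)^\top C^\top\Gamma(t-\tau)^\top\Theta\Gamma(t-\tau)Cx(\tau)\,d\tau .$$
Hence stability requires $\Gamma\in L^2$, that is, $g_\Delta\in H^2$. In that case we iterate this identity, starting from $\Theta=I$. The remainder tends to zero on bounded intervals and all terms are nonnegative, so
$$\int_0^\infty\mathbf E|x(t)|^2dt=\sum_{p\ge0}a^\top D_\Delta(T_\Delta^p(I))\,a .$$
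If the sum is finite for all $a$, then $T_\Delta^{p+1}(I)\to0$. Conversely, $T_\Delta$ preserves the order of symmetric matrices. Thus $T_\Delta^p(I)\to0$ forces its spectral radius to be less than one, and the series converges. ∎

The condition $T_\Delta^p(I)\to0$ holds exactly when $\Theta=I+T_\Delta(\Theta)$ has a solution $\Theta\ge0$. If the links are rational, adjoining their states gives an ordinary Itô equation. Its drift matrix is Hurwitz exactly when $g_\Delta\in H^2$, and $D_\Delta$ is then found from a Lyapunov equation. Therefore the statement
$$\text{the system is stable for all admissible rational links of order at most }N\tag{4}$$
is a first-order formula over the reals. By Tarski (1951), it defines a semialgebraic set of data and is decidable for rational data.

**1.** We begin with one link. Here the order that has to be tested is bounded in advance.

**THEOREM 1.** *Let $m=1$ and $r=\operatorname{rank}A_1\ge1$.*

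*(a) Suppose that $A+\delta A_1$ is Hurwitz for all complex $|\delta|\le1$. For every $\Delta\in\mathcal B$ there is a rational lossless link $B$ of order at most $nr$ such that $D_\Delta(\Theta)\le D_B(\Theta)$ for all $\Theta\ge0$.*

*(b) For arbitrary $A$ and $C$, the system is absolutely stable if and only if it is stable for all links $\gamma B$, where $0\le\gamma<1$ and $B$ is rational and lossless of order at most $nr$. In particular, absolute stability is equivalent to (4) with $N=nr$, and is decidable for rational data.*

We need the real form of a classical interpolation result.

**LEMMA 2.** *Let $\Delta\in\mathcal B$, and let $\chi$ be a real polynomial of degree $N$ with all zeros in $\operatorname{Re}s>0$. There is a rational lossless $B\in\mathcal B$ of order at most $N$ such that $(B-\Delta)/\chi$ is holomorphic.*

PROOF. Apply the Schur algorithm to $\Delta$ at the zeros of $\chi$. If it stops early, then $\Delta$ is lossless of order less than $N$, and we take $B=\Delta$. Otherwise replace the last remainder by a constant of modulus one, chosen so that the resulting Blaschke product satisfies $B(0)=1$.

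It remains to show that $B$ is real. The function $\tilde B(s)=\overline{B(\bar s)}$ satisfies the same conditions. Write $B=q^\#/q$ and $\tilde B=\tilde q^\#/\tilde q$, where $q,\tilde q$ are Hurwitz polynomials and $q^\#(s)=\overline{q(-\bar s)}$. The polynomial $q^\#\tilde q-\tilde q^\#q$ has degree at most $2N$ and changes sign under $\#$. It is divisible by $\chi$, hence by $\chi^\#$, and also by $s$. So it vanishes, and $B=\tilde B$. ∎

PROOF OF THEOREM 1. (a) Write $A_1=bc^\top$ with $n\times r$ matrices $b,c$, and put $V=A_1g$, $W=c^\top gb$. By hypothesis, the eigenvalues of $V(s)$ and $W(s)$ have modulus less than one for $\operatorname{Re}s\ge0$. On the imaginary axis define
$$S=\sum_{p\ge0}(V^*)^pg^*\Theta gV^p\ge0,\qquad\text{so that}\qquad S-V^*SV=g^*\Theta g.\tag{5}$$
The function $S$ is continuous and $O(\lambda^{-2})$.

For $|\delta|\le1$ let $Y=(I-\delta V)^{-1}$. Then $g_\delta=gY$ and $\delta VY=Y-I$, whence
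$$Y^*(S-|\delta|^2V^*SV)Y=Y^*S+SY-S.$$
With $Z=Sb$ and (5), this becomes
$$g_\delta^*\Theta g_\delta+(1-|\delta|^2)(A_1g_\delta)^*S(A_1g_\delta)=S+L_\delta+L_\delta^*,\qquad L_\delta=\delta Z(I-\delta W)^{-1}c^\top g.\tag{6}$$

We show that the integral of $L_\Delta$ depends on only finitely many values of $\Delta$ and its derivatives. By (5),
$$(-sI-A^\top)Z-A_1^\top ZW(s)=\Theta g(s)b .$$
This linear system extends $Z$ to a rational function which is $O(|s|^{-2})$ at infinity. Its determinant is
$$\prod_{l=1}^r\det(-sI-A-\delta_l(s)A_1),$$
where the $\delta_l(s)$ are the eigenvalues of $W(s)$.

Replace $W$ by $tW$, $0\le t\le1$. If $s$ is a zero of the determinant with $\operatorname{Re}s\ge0$, then $-s$ is an eigenvalue of some $A+\delta A_1$ with $|\delta|\le1$. These zeros therefore stay in a compact subset of the open right half-plane. Their number does not depend on $t$, and for $t=0$ it is $nr$. Let $\chi$ be the real polynomial of degree $nr$ having these zeros for $t=1$. It does not depend on $\Theta$, and $\chi Z$ has no poles in $\operatorname{Re}s\ge0$.

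Take $B$ from Lemma 2. The function
$$L_B-L_\Delta=(B-\Delta)\,Z\,(I-BW)^{-1}(I-\Delta W)^{-1}c^\top g$$
is holomorphic in the right half-plane and is $O((1+|s|)^{-3})$ there. So its integral over the imaginary axis is zero. Integrating (6) for $\delta=B(i\lambda)$ and for $\delta=\Delta(i\lambda)$, we obtain
$$D_B(\Theta)-D_\Delta(\Theta)=\frac1{2\pi}\int_{-\infty}^\infty(1-|\Delta|^2)(A_1g_\Delta)^*S(A_1g_\Delta)\,d\lambda\ge0 .$$

(b) Suppose that the system is stable for all the links $\gamma B$. Taking $\gamma=0$ shows that $A$ is Hurwitz.

Assume that $A+\delta A_1$ is not Hurwitz for some $|\delta|<1$. Then $A_1g(i\lambda)$ has an eigenvalue $1/\delta'$ with $|\delta'|<1$ for some real $\lambda$. By continuity we may take $\lambda\ne0$. One of the links $B=\pm1$ or $B=\pm(\alpha-s)/(\alpha+s)$, $\alpha>0$, satisfies $|\delta'|B(i\lambda)=\delta'$. Then $g_{|\delta'|B}$ has a pole at $i\lambda$, which contradicts stability.

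Hence (a) applies to $\gamma A_1$ for every $0<\gamma<1$. If $\sup|\Delta|\le\gamma$, it gives $B$ with $T_\Delta(\Theta)\le T_{\gamma B}(\Theta)$ for all $\Theta\ge0$. By induction $T_\Delta^p(I)\le T_{\gamma B}^p(I)\to0$, and Lemma 1 gives stability. The converse is immediate. ∎

EXAMPLE. The order must grow with $n$. Let $n\ge3$ and $B_0=((1-s)/(1+s))^{n-2}$, and consider
$$dx_1=-x_1dt+\sigma x_n\,dw,\qquad dx_n=(-x_n+B_0x_1+\Delta x_1)\,dt,$$
where $x_2,\dots,x_{n-1}$ realize $B_0$. Here $r=1$, and stability means that
$$\sigma^2\|(B_0+\Delta)(1+s)^{-2}\|^2<1.$$
The squared norm equals one for $\Delta=B_0$. The links of order less than $n-2$ form a set that is compact under locally uniform convergence and does not contain $B_0$. On this set, $\langle\Delta(1+s)^{-2},B_0(1+s)^{-2}\rangle$ has a maximum less than $1/4$, so the squared norm is bounded away from one. For $\sigma$ slightly greater than one, the system is therefore stable for all these links but is not absolutely stable.

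**2.** We now come to the main result.

**THEOREM 2.** *Let $\mathcal N$ be a recursively enumerable set of positive integers. There are an integer $n$ and $n\times n$ matrices $A,A_1,A_2,C$, whose entries are polynomials in $k$ with rational coefficients, such that for every positive integer $k$:*

*(a) $A+\delta_1A_1+\delta_2A_2$ is Hurwitz for all complex $\delta_1,\delta_2$;*

*(b) if $k\notin\mathcal N$, the system (1), (2) is absolutely stable;*

*(c) if $k\in\mathcal N$, it is unstable for some admissible rational links.*

*In particular, for $m=2$ and a certain fixed $n$, no algorithm decides absolute stability from rational data.*

Call a function *elementary* if it has the form
$$X(s)=h(s)\Big(\frac{\Delta_1(s)}{1+s}\Big)^{p_1}\Big(\frac{\Delta_2(s)}{1+s}\Big)^{p_2},$$
where $p_1,p_2\ge0$ are integers and $h$ is a strictly proper rational function with rational coefficients and Hurwitz denominator. A *moment* of the pair $\Delta_1,\Delta_2$ is the real number $\langle X,X'\rangle$, where $X,X'$ are elementary.

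Theorem 2 follows at once from the next two lemmas. The first uses the noise to multiply moments.

**LEMMA 3.** *Let $P_k$ be a polynomial in finitely many moments, with coefficients in $\mathbf Q[k]$. There are matrices $A,A_1,A_2,C$ over $\mathbf Q[k]$ that satisfy (a) and have the following properties for every positive integer $k$. If $P_k\le0$ on $\mathcal B\times\mathcal B$, the system is absolutely stable. If $P_k>0$ for some lossless pair, the system is unstable for some admissible rational pair.*

PROOF. The moment $\langle(1+s)^{-1},2(1+s)^{-1}\rangle$ equals one, so we may take $P_k$ homogeneous of some degree $d\ge1$. Absorbing the coefficients into the factors $h$, write
$$P_k=\sum_p\langle M_p,M_p'\rangle,\qquad M_p=\prod_{l=1}^dX_{pl}(s_l),\quad M_p'=\prod_{l=1}^dX'_{pl}(s_l),$$
with elementary factors and the inner product of the tensor power of $H^2$. Include one term in which $M_p'=0$ and $M_p=\Delta_1(s_1)\prod_l(1+s_l)^{-2}$.

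For lossless links, $\sum_p(\|M_p\|^2+\|M'_p\|^2)$ has a value $N>0$ that does not depend on the links, and $N\in\mathbf Q[k]$. For admissible links the sum is strictly smaller.

The functions $e_p(s)=(s-N/2)^p(s+N/2)^{-p-1}$ are orthogonal, and $\|e_p\|^2=1/N$. Put
$$\Psi=\sum_pe_p(s_0)(M_p+M'_p),\qquad\kappa=\|\Psi\|^2 .$$
Then
$$\kappa<1+2P_k/N\ \text{ for admissible links},\qquad\kappa=1+2P_k/N\ \text{ for lossless links}.\tag{7}$$

We construct a system that is stable exactly when $\kappa<1$. After renumbering, $\Psi=\sum_p\prod_{l=0}^dY_{pl}(s_l)$ with elementary $Y_{pl}$. Realize each $Y_{pl}$ as a filter consisting of a stable realization of its factor $h$, followed by sections
$$dv_{\rm out}=(-v_{\rm out}+\Delta_jv_{\rm in})\,dt .$$
The output $y_{pl}$ of this filter is a linear function of its state. Put $y=\sum_py_{pd}$ and $y_{p,-1}=y$, and drive the filter $Y_{pl}$ by $y_{p,l-1}\,dw$.

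This is a system (1), (2) with entries in $\mathbf Q[k]$. Its drift is block triangular with Hurwitz diagonal blocks, and the links occur only off the diagonal. Hence (a) holds and $g_\Delta\in H^2$.

Identify symmetric matrices with quadratic forms, and call the states of the filters with second index $l$ the level $l$. By (3), $T_\Delta$ takes forms on level $l\ge1$ to forms on level $l-1$. It takes forms on level $0$ to multiples of $y^2$. Moreover,
$$T_\Delta(y_{pl}\,y_{p'l})=\langle Y_{pl},Y_{p'l}\rangle\,y_{p,l-1}\,y_{p',l-1},\qquad\text{so}\qquad T_\Delta^{d+1}(y^2)=\kappa y^2 .$$
Since $I$ is a sum of forms on single levels, Lemma 1 shows that stability is equivalent to $\kappa<1$. The first assertion follows from (7).

Now let $P_k>0$ for a lossless pair, so that $\kappa>1$. Lemma 2 with $\chi=(s-1)^p$, $p\to\infty$, gives rational lossless links $B_j$ converging to $\Delta_j$ locally uniformly. Then $B_j/(1+s)\to\Delta_j/(1+s)$ weakly in $H^2$. The norms are equal, so the convergence is strong, and a subsequence converges almost everywhere on the axis. By dominated convergence, $\kappa>1$ for some rational lossless pair. This remains true after both links are multiplied by a number $\gamma<1$ close to one. ∎

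**LEMMA 4.** *For every recursively enumerable $\mathcal N$ there is a polynomial $P_k$ as in Lemma 3 such that, for every positive integer $k$:*

*(i) if $P_k>0$ for some $\Delta_1,\Delta_2\in\mathcal B$, then $k\in\mathcal N$;*

*(ii) if $k\in\mathcal N$, then $P_k>0$ for some lossless pair.*

The idea is as follows. An algebraic relation between the two links certifies that their sum has no zeros in a large region. Taking a logarithm gives a positive real function. Finitely many of its values force it to be nearly a sum of fixed reactances, and phase conditions make the weights in this sum nearly integers.

PROOF. *Construction.* By Matiyasevich's theorem there is a polynomial $Q$ with integer coefficients such that $k\in\mathcal N$ if and only if
$$Q(k,k_2,\dots,k_\nu)=0$$
has a solution in nonnegative integers. After each unknown is replaced by a sum of four squares, this is the same as solvability in all integers. By adding an unknown, we also assume that $Q$ does not depend on $k_\nu$.

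For $0\le y\le1$ and $j=0,\dots,\nu$ put
$$\varphi(s,y)=\frac s{1+y(s^2-1)},\qquad y_j=\frac j\nu,\qquad\omega(y)=\prod_{j=0}^\nu(y-y_j).$$
Let $F$ be holomorphic with $\operatorname{Re}F\ge0$ in the right half-plane, and real for $s>0$. The Herglotz representation, with conjugate boundary points combined, reads
$$F(s)=\int_{[0,1]}\varphi(s,y)\,d\mu(y),\qquad\mu\ge0,\quad\mu([0,1])=F(1).\tag{8}$$

There are integers $L\ge2\nu+3$, $M>0$ and $\alpha_l,\beta_{jl},\sigma_{jl}$, where $1\le l\le L$ and $0\le j\le\nu$, such that
$$\sum_l\alpha_l\varphi(l,y)=\frac{M\,\omega(y)^2}{\prod_{l=2}^L(1+y(l^2-1))},\tag{9}$$
$$\sum_l\beta_{jl}\,\partial_s\varphi(l,y_p)=\sum_l\sigma_{jl}\operatorname{Im}\varphi(l+i,y_p)=\begin{cases}M,&p=j,\\0,&p\ne j.\end{cases}\tag{10}$$
Indeed, (9) is a partial fraction expansion. For (10), note that a nontrivial real combination of the $\varphi(s,y_p)$ is a nonconstant rational function, because their poles on the Riemann sphere are distinct. Its derivative cannot vanish at all positive integers $l$. Nor can it be real at all the points $l+i$, since it would then have period $2i$. So for large $L$ each of the two families of rational vectors $(\partial_s\varphi(l,y_p))_p$ and $(\operatorname{Im}\varphi(l+i,y_p))_p$, $l\le L$, spans $\mathbf Q^{\nu+1}$. We take for $M$ a common denominator.

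By the *node data* we mean the numbers $\Delta_j(l)$, $\Delta_j'(l)$, $\operatorname{Re}\Delta_j(l+i)$ and $\operatorname{Im}\Delta_j(l+i)$, for $j=1,2$ and $l\le L$. They are rational linear combinations of moments. This follows by applying
$$X(s_0)=\langle X,(s+\bar s_0)^{-1}\rangle,\qquad X'(s_0)=-\langle X,(s+\bar s_0)^{-2}\rangle$$
to $X=\Delta_j/(1+s)^2$.

Let $f=(\Delta_1+\Delta_2)^2/4\in\mathcal B$ and $\theta=f(1)$, and define
$$\tau_j=-\sum_l\beta_{jl}\frac{f'(l)}{f(l)},\qquad\zeta_j=\prod_l\Big(\frac{f(l-i)}{f(l+i)}\Big)^{\sigma_{jl}},$$
$$E_1=\Big(\prod_lf(l)^{\alpha_l}-1\Big)^2+\sum_{j=0}^\nu|\zeta_j-1|^2+\Big(\frac{\tau_1}{\tau_0}-k\Big)^2+Q\Big(\frac{\tau_1}{\tau_0},\dots,\frac{\tau_\nu}{\tau_0}\Big)^2 .$$
Further, let
$$\psi_1=\Delta_1^2-\Delta_2^2,\qquad\psi_2=1-\Delta_1^2\Delta_2^2,\qquad\psi=\psi_2(1)\psi_1-\psi_1(1)\psi_2,$$
$$E_2=\frac{\|\psi\,(1+s)^{-5}\|^2}{\psi_1(1)^2\,\psi_2(1)^2}.$$
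With a small rational $\eta>0$, chosen below independently of $k$, consider the inequality
$$(\eta\theta/2)^{12}\big(1-(\tau_0-3)^2\big)-E_1-E_2>0.\tag{11}$$

Its left side is a rational function of moments. All its denominators divide powers of
$$J=\psi_1(1)\,\psi_2(1)\,\tau_0\prod_lf(l)^2|f(l+i)|^2,$$
which is a polynomial in the node data. Let $P_k$ be the left side of (11) multiplied by an even power of $J$, so high that the result is a polynomial divisible by $J$. Then $P_k>0$ if and only if $J\ne0$ and (11) holds.

*Proof of (i).* Let $P_k>0$. Then $0<\theta\le1$, and with $\xi=\eta\theta$ we have
$$E_2<(\xi/2)^{12},\qquad E_1<\xi^2,\qquad|\tau_0-3|<1.\tag{12}$$

Put $z=(s-1)/(s+1)$. We claim that $f$ has no zeros with $|z|<1-\xi$. At such a zero $\psi_1(s)=0$, and Harnack's inequality for $\operatorname{Re}\psi_2\ge0$ gives
$$|\psi(s)|=|\psi_1(1)|\,|\psi_2(s)|\ge|\psi_1(1)|\,\psi_2(1)\,\xi/2 .$$
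On the other hand, $|1+s|=2/|1-z|$ and $\operatorname{Re}s=(1-|z|^2)/|1-z|^2$, so
$$|\psi(s)|\le\frac{|1+s|^5}{\sqrt{2\operatorname{Re}s}}\,\|\psi\,(1+s)^{-5}\|\le32\,\xi^{-5}\|\psi\,(1+s)^{-5}\| .$$
Together these give $E_2\ge(\xi/2)^{12}$, contrary to (12).

Thus $F=-\log f$ is holomorphic for $|z|<1-\xi$, is real for real $z$, and has nonnegative real part. Let $F_1$ be obtained from $F$ by the substitution $z\mapsto(1-\xi)z$. Then $F_1$ has a representation (8) with total mass $\log(1/\theta)$.

Put $R=1+\log(1/\theta)$. From now on $\eta$ is small, and the constants in $O(\cdot)$ do not depend on $k$, $\eta$ or the links. By (8), $F_1$ and its derivatives are $O(R)$ on compact sets. Hence $F-F_1$ and $F'-F_1'$ are $O(\xi R)$ at the points $l$ and $l\pm i$.

The first term of $E_1$ gives $\sum_l\alpha_lF(l)=O(\xi)$. By (9) and the Cauchy–Schwarz inequality,
$$\int\omega^2d\mu=O(\xi R),\qquad\int|\omega|\,d\mu=O(\xi^{1/2}R).$$
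The functions $\sum_l\beta_{jl}\partial_s\varphi(l,y)$ and $\sum_l\sigma_{jl}\operatorname{Im}\varphi(l+i,y)$ are smooth on $[0,1]$. By (10) they agree at the zeros of $\omega$, which are simple. So they differ by $O(|\omega(y)|)$, and therefore
$$\tau_j=\sum_l\beta_{jl}F'(l)=\sum_l\sigma_{jl}\operatorname{Im}F(l+i)+O(\xi^{1/2}R).$$
But $\zeta_j=\exp\big(2i\sum_l\sigma_{jl}\operatorname{Im}F(l+i)\big)$ and $|\zeta_j-1|<\xi$. Hence there are integers $k_j=O(R)$ with
$$\tau_j=\pi k_j+O(\xi^{1/2}R).$$

For every fixed $p$ we have $\xi^{1/2}R^p=O(\eta^{1/2})$, since $\theta^{1/2}(1+\log(1/\theta))^p$ is bounded on $(0,1]$. For small $\eta$, the last inequality in (12) thus forces $k_0=1$. Then $\tau_j/\tau_0=k_j+O(\xi^{1/2}R^2)$, and the last two terms of $E_1$ give
$$k_1-k=O(\eta^{1/2}),\qquad Q(k_1,\dots,k_\nu)=O(\eta^{1/2}).$$
Both left sides are integers. We fix $\eta$ so small that they must vanish. Then $k\in\mathcal N$.

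*Proof of (ii).* Let $k_0=1$, $k_1=k$, and let $k_2,\dots,k_\nu\ge0$ solve the Diophantine equation. Put
$$F_*(s)=\frac\pi M\sum_{j=0}^\nu k_j\varphi(s,y_j).$$
By (9) and (10), the function $f=e^{-F_*}$ has $\tau_j=\pi k_j$ and $E_1=0$. We approximate it using lossless links for which $E_2=0$.

Let $\operatorname{sn}$ be the Jacobi function of modulus $\varepsilon\in(0,1)$, with quarter periods $K,iK'$ and nome $q=e^{-\pi K'/K}$. We use the standard formulas (Whittaker and Watson (1927), Ch. 22)
$$\operatorname{sn}^2(v+K)=\frac{1-\operatorname{sn}^2v}{1-\varepsilon^2\operatorname{sn}^2v},\qquad\operatorname{sn}(v\pm iK')=\frac1{\varepsilon\operatorname{sn}v},\tag{13}$$
$$\operatorname{sn}v=\frac{2\pi}{\varepsilon K}\sum_{p\ge0}\frac{q^{p+1/2}}{1-q^{2p+1}}\sin\frac{(2p+1)\pi v}{2K}\qquad(|\operatorname{Im}v|<K').\tag{14}$$
By the second formula in (13), $|\sqrt\varepsilon\operatorname{sn}v|=1$ on the lines $\operatorname{Im}v=\pm K'/2$. By periodicity and the maximum principle, the modulus is at most one between them.

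The function
$$t(s)=\frac{K'}2-\frac{2K'}\pi\arctan\frac{\pi s}{2K'}$$
maps the right half-plane conformally onto the strip $|\operatorname{Re}t|<K'/2$. Hence
$$U(s)=\sqrt\varepsilon\operatorname{sn}(K+it(s)),\qquad V(s)=-i\sqrt\varepsilon\operatorname{sn}(it(s))$$
are real for $s>0$ and are lossless links. The first formula in (13) gives
$$U^2-V^2=\varepsilon(1-U^2V^2).\tag{15}$$

As $\varepsilon\to0$, we have $K\to\pi/2$, $K'\to\infty$ and $\varepsilon\sim4q^{1/2}$. In (14), the terms with $p\ge1$ contribute $O(q^{1/2})$ to $U$ and $V$. The terms with $p=0$ contribute
$$(2+o(1))\,q^{1/4}\cosh\frac{\pi t(s)}{2K}\qquad\text{and}\qquad(2+o(1))\,q^{1/4}\sinh\frac{\pi t(s)}{2K}.$$
Since $K'/2-t(s)\to s$, both $U$ and $V$ converge locally uniformly to $e^{-s}$.

Take $\Delta_1=U(F_*/2)$ and $\Delta_2=V(F_*/2)$. These links are lossless, because $F_*$ is a nonconstant rational function that preserves the right half-plane and the imaginary axis. By (15), $\psi_1=\varepsilon\psi_2$. Thus $\psi\equiv0$, while $\psi_1(1)\psi_2(1)\ne0$ for small $\varepsilon$, so $E_2=0$.

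As $\varepsilon\to0$, $f\to e^{-F_*}$ locally uniformly. Hence $E_1\to0$, $\tau_0\to\pi$ and $\theta\to e^{-F_*(1)}>0$. For small $\varepsilon$ we have $J\neq0$ and (11), so $P_k>0$. ∎

This proves (a)–(c) of Theorem 2. The last assertion follows by taking a set $\mathcal N$ that is recursively enumerable but not recursive. ∎

**3.** We turn to additive noise. Let $C=0$ and $G\ge0$, and put
$$\Phi=\int_0^\infty x(t)^\top Gx(t)\,dt=a^\top D_\Delta(G)a .$$
This is a squared $H_2$ norm. It is also the stationary value of $\mathbf E\,x^\top Gx$ when the noise $a\,dw$ is added to (1). Unknown real parameters can now do the multiplications that the noise did in Lemma 3.

**THEOREM 3.** *Let $A,A_j,a$ and $G\ge0$ be rational functions, with rational coefficients, of a real vector parameter $\vartheta$. Let $\vartheta$ range over a cube with rational vertices on which these functions have no poles. Suppose that $A+\sum\delta_jA_j$ is Hurwitz for all $\vartheta$ and all complex $|\delta_j|\le1$. The question whether $\Phi\le1$ for all $\vartheta$ and all admissible links is decidable for $m=1$ and undecidable for $m=2$.*

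PROOF. For $m=1$, Theorem 1(a) applied to $\gamma A_1$ reduces the question to links of order at most $n^2$. Tarski's theorem then applies.

Let $m=2$, and take $P_k$ from Lemma 4 for a nonrecursive $\mathcal N$. We make the node data into parameters. Let
$$\chi(s)=\prod_{l\le L}(s-l)^2((s-l)^2+1).$$
Let $\Lambda$ be the matrix of multiplication by $s$ modulo $\chi$ in the monomial basis, and let $e$ represent the polynomial $1$. For $U\in\mathcal B$, the vector $v=U(\Lambda)e$ lists the coefficients of $U$ modulo $\chi$. It is related to the node data of $U$ by an invertible rational matrix.

Define $\Pi$ and the $2\times2$ matrix function $\Xi$ by
$$\Lambda\Pi+\Pi\Lambda^\top=ee^\top-vv^\top,\qquad\Xi(s)=I-\begin{pmatrix}e^\top\\v^\top\end{pmatrix}(sI+\Lambda^\top)^{-1}\Pi^{-1}\begin{pmatrix}e&-v\end{pmatrix}.$$
Nevanlinna's parametrization (see Dym (1989)) asserts the following. *If $\Pi>0$, then*
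$$U=\frac{\Xi_{11}\Delta+\Xi_{12}}{\Xi_{21}\Delta+\Xi_{22}}\tag{16}$$
*maps $\mathcal B$ bijectively onto $\{U\in\mathcal B:U(\Lambda)e=v\}$, and $U$ is lossless exactly when $\Delta$ is.*

For $v=0$ we have $\Pi>0$, $\Xi_{21}=0$ and $\Xi_{22}=1$. Fix a cube around zero on which $\Pi>0$ and $|\Xi_{21}|+|\Xi_{22}-1|\le1/2$ for $\operatorname{Re}s\ge0$. Let $\vartheta=(v_1,v_2)$ range over the product of two such cubes, and let $U_j$ be given by (16) with $v_j$ and $\Delta_j$.

The functions $\Xi_{21}$ and $\Xi_{22}-1$ are stable and strictly proper. So the division in (16) is a feedback loop in which $\Delta_j$ acts on a linear function of the state. By the bound $1/2$, this loop is stable for all links in $\mathcal B$ and all complex gains of modulus at most one. Every elementary function of $U_1,U_2$ therefore has a realization of the required form.

By its construction, $P_k$ is affine in the moments occurring in $\|\psi\,(1+s)^{-5}\|^2$, with coefficients that are polynomials in the node data. Thus
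$$P_k(U_1,U_2)=\sum_p\langle X_p,X_p'\rangle,$$
where $X_p,X_p'$ are elementary functions of $U_1,U_2$ multiplied by polynomials in $\vartheta$. The value $N(\vartheta)$ of $\sum_p(\|X_p\|^2+\|X'_p\|^2)$ for lossless links is a polynomial. Choose an integer $N_1$ larger than its maximum on the cube, and put $\alpha=N_1-N(\vartheta)$.

Form the system whose outputs have the transforms $X_p+X_p'$ and $2\alpha/(s+2\alpha)$. The last function has squared norm $\alpha$. Let $x^\top Gx$ be the sum of the squares of the outputs divided by $N_1$. Then
$$\Phi\le1+2P_k(U_1,U_2)/N_1,$$
with equality for lossless links. If $k\notin\mathcal N$, then $\Phi\le1$ always.

If $k\in\mathcal N$, take the free unknown $k_\nu$ large in the proof of Lemma 4(ii), and then take $\varepsilon$ small. This gives a lossless pair with $P_k>0$ whose node data are as small as we please. That pair has the form (16) with $\vartheta$ in the cube and lossless $\Delta_j$, so $\Phi>1$. The inequality persists for the links $\gamma\Delta_j$ with $\gamma<1$ close to one. ∎

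**REMARK 1.** For the dimension $n$ in the last assertion of Theorem 2, the absolutely stable systems do not form a semialgebraic set, since otherwise $\mathcal N$ would be finite or cofinite. So no criterion made of polynomial inequalities with finitely many quantified real variables can be exact. This covers rational frequency inequalities, Riccati equations and linear matrix inequalities of any size depending only on $n$. Since (4) is decidable, the least order of a destabilizing pair has no bound computable from the data.

**REMARK 2.** The link $B$ in Theorem 1(a) does not depend on $C$. That theorem and its proof hold when $Cx\,dw$ is replaced by $\sum_lC_lx\,dw_l$ with independent Wiener processes, with $T_\Delta(\Theta)=\sum_lC_l^\top D_\Delta(\Theta)C_l$. The series in Lemma 1, started from $G$, shows that the same $B$ gives a cost $\int_0^\infty\mathbf E\,x^\top Gx\,dt$ at least as large as $\Delta$ does, for all $G\ge0$ and all $a$.

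**REMARK 3.** Theorems 2 and 3 concern exact comparison with a threshold. They do not exclude computing the stability radius or the worst-case cost to any prescribed accuracy. The constructed systems have large dimension, and $A_1,A_2$ have large rank. We do not settle the case in which every $A_j$ has rank one, or the version of Theorem 3 without real parameters.
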